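# Optimal Estimation of Datamodel Residuals via Harmonic Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

A datamodel predicts the output of a trained model from the subset of data it was trained on. Saunshi, Gupta, Braverman and Arora (2022) showed that the residual error of the best linear datamodel can be estimated to within $\epsilon$ from $O(1/\epsilon^3)$ training runs, without learning the datamodel. This paper determines the optimal number of runs. Contributions include: (a) An exactly unbiased estimator of the residual that uses a constant expected number of runs. Up to a constant, its second moment is no larger than if the best datamodel were known. (b) The tight bound $\Theta(\beta\epsilon^{-2}\log(1/\delta))$ for residuals of size at most $\beta$ and failure probability $\delta$. (c) An extension to datamodels of degree $k$, where the worst-case cost is $2^{\Theta(k)}\epsilon^{-2}\log(1/\delta)$. (d) A proof that fitting noise stability estimates cannot reach the optimum: the best such method costs $\Theta(\epsilon^{-2}\log^4(1/\epsilon))$.

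## 1 Introduction

It is often useful to predict how a model would behave if it were trained on different data. Ilyas et al. (2022) found that a linear function of the indicator vector of the training set, which they call a *datamodel*, can do this well. Learning one takes a very large number of training runs, so one would like to know beforehand how good the best fit will be.

Saunshi et al. (2022) identified the residual of the best linear datamodel with the Fourier weight above degree one. Their Theorem 3.2 estimates this weight for a bounded function with $O(1/\epsilon^3)$ runs, whatever the size of the dataset. The method fits a quadratic to estimates of noise stability, and they suggested that fits of higher degree should do better. We know of no later improvement to their bound.

Higher degree does help, but we show that it stops four logarithmic factors short of the optimum. To reach the optimum we write the residual as an infinite sum of squared norms. The terms shrink faster than the cost of estimating them grows, so a single randomly chosen term gives an unbiased estimate at constant expected cost.

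### 1.1 Conceptual framework (residual estimation)

We use the setting of Saunshi et al. A subset of $N$ training points is a vector $x\in\{\pm1\}^N$, and each point is included independently with probability $p$. The function $f(x)$ is a quantity of interest for the model trained on $x$. A *query* is one evaluation of $f$. We write $B_{>k}$ for the mean squared error of the best polynomial of degree $k$, so linear datamodels correspond to $k=1$. None of our upper bounds depends on $N$ or $p$.

1. We give an unbiased estimator of $B_{>k}$ that makes at most $2^{k+3}$ queries in expectation. Its second moment scales with the residual, and it tolerates randomness in training (Theorem 3.1).
2. For $|f|\le1$ and $k=1$, this improves $O(1/\epsilon^3)$ to $O(1/\epsilon^2)$. If the residual is at most $\beta$, where $\beta\ge\epsilon$, the cost falls to $O(\beta/\epsilon^2)$ (Corollary 3.2). A small residual is thus found to within a constant factor at cost inversely proportional to its size.
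3. The dependence on $\beta$, $\epsilon$ and $\delta$ is optimal for every $p$ and every fixed $k$, even among adaptive algorithms (Theorem 4.1). In the worst case over $p$, the factor $2^{\Theta(k)}$ is also necessary (Theorem 4.2).
4. Methods that use only independent correlated pairs need $\Omega(\epsilon^{-2}\log^4(1/\epsilon))$ queries, and a fit of logarithmic degree attains this (Theorem 4.3).

### 1.2 Other related work

Matulef et al. (2010) estimate the degree-one weight from noise stability with $O(1/\epsilon^4)$ queries. Karchmer et al. (2025) use the cubic algorithm of Saunshi et al. to verify data attributions, and add interaction so that an untrusted prover bears its cost. Kong and Valiant (2018) estimate the residual of linear regression from $O(\sqrt N/\epsilon+1/\epsilon^2)$ random examples under moment conditions.

In sensitivity analysis, $B_{>k}$ determines the effective dimension in the superposition sense (Caflisch et al., 1997). Owen (2013) gives unbiased estimators of the total weight at degrees one and two, using $N+2$ and $2N+2$ evaluations per sample. The alternating sums of Section 3.2 are those of Liu and Owen (2006), applied to random blocks of coordinates.

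Several other ingredients are borrowed. Our filter is Richardson extrapolation, which is the fit of Saunshi et al. at higher degree. Nadimpalli and Patel (2024) also use polynomial approximation to build local estimators. Balancing cost against variance over a series is multilevel Monte Carlo (Giles, 2008), and sampling one term to remove bias is due to McLeish (2011) and Rhee and Glynn (2015). Two of the lower bounds use the duality between polynomial approximation and moment matching, as in Wu and Yang (2016). The main new step is the sum-of-squares expansion of Section 3.3 and its fourth-moment analysis.

## 2 Harmonic analysis and datamodels

### 2.1 Preliminaries

Let $\mathcal B_p$ be the $p$-biased distribution on $\{\pm1\}^N$, with $0<p<1$. Inner products and norms of functions are taken under $\mathcal B_p$. The functions
$$\phi_S(x)=\prod_{i\in S}\frac{x_i-(2p-1)}{\sqrt{4p(1-p)}},\qquad S\subseteq[N],$$
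form an orthonormal basis (O'Donnell, 2014). Write $f=\sum_S\widehat f_S\phi_S$ and $B_j=\sum_{|S|=j}\widehat f_S^{\,2}$.

A point $y$ is *$\rho$-correlated* to $x$, for $\rho\in[0,1]$, if each coordinate of $x$ is independently kept with probability $\rho$ and resampled otherwise. If $x\sim\mathcal B_p$ then $y\sim\mathcal B_p$. The noise operator $T_\rho f(x)=\mathbb E[f(y)\mid x]$ satisfies
$$T_\rho\phi_S=\rho^{|S|}\phi_S,\qquad T_\rho T_{\rho'}=T_{\rho\rho'},\qquad \|T_\rho f\|_\infty\le\|f\|_\infty,$$
where $0^0=1$. The *noise stability* of $f$ is $h_f(\rho)=\langle f,T_\rho f\rangle=\sum_jB_j\rho^j$.

### 2.2 Residuals and queries

Fix $k\ge1$. By Parseval's identity, the best datamodel of degree $k$ is $\sum_{|S|\le k}\widehat f_S\phi_S$. Its error function and residual are
$$r=\sum_{|S|>k}\widehat f_S\phi_S,\qquad B_{>k}=\|r\|_2^2 .$$
For $k=1$ this is Theorem 2.2(a) of Saunshi et al., where the residual is called $B_{\ge2}$. Our error bounds are stated in terms of
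$$V=\min\big\{\|r\|_4^4,\ \|f\|_\infty^2\,B_{>k}\big\}.$$

To model random seeds, the upper bounds allow a query at $x$ to return $f(x)+\xi$. Given the query points, the errors $\xi$ are independent and have mean zero, and the law of each depends only on its point. Let $\nu=\mathbb E\,\xi^4$ for a query at $x\sim\mathcal B_p$. Exact queries have $\nu=0$.

## 3 Unbiased estimation of the quality of datamodels

### 3.1 How much does it cost not to know the datamodel?

If the best datamodel were given to us, one exact query would yield $r(x)^2$. This is an unbiased estimate of $B_{>k}$ with second moment $\|r\|_4^4$. Our main result matches that second moment without knowing the datamodel, up to a factor depending only on $k$.

**Theorem 3.1 (Unbiased residual estimation).** *There is an absolute constant $C$ such that the following holds for all $k\ge1$, $N$, $p$ and $f\colon\{\pm1\}^N\to\mathbb R$. Algorithm 1 is non-adaptive and makes at most $2^{k+3}$ queries in expectation. Its output $Z$ satisfies*
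$$\mathbb E Z=B_{>k},\qquad \mathbb E Z^2\le C^k\,(V+\nu).$$

A median of means turns this into a guarantee for a fixed budget.

**Corollary 3.2.** *Let $0<\delta\le1/2$. For an absolute constant $C$ and any budget $n\ge C^k\log(1/\delta)$, a non-adaptive algorithm making at most $n$ queries achieves*
$$|\widehat B_{>k}-B_{>k}|\le C^k\sqrt{\frac{(V+\nu)\log(1/\delta)}{n}}$$
*with probability at least $1-\delta$. In particular, the following budgets suffice.*

*(a) If all answers lie in $[-1,1]$, noisy or not: $2^{O(k)}\epsilon^{-2}\log(1/\delta)$ for error $\epsilon\le1$.*

*(b) If queries are exact, $|f|\le1$ and $B_{>k}\le\beta\le1$: $2^{O(k)}\beta\epsilon^{-2}\log(1/\delta)$ for error $\epsilon\le\beta$.*

*(c) If queries are exact and $\|r\|_4^4\le\kappa\|r\|_2^4$ with $\kappa\ge1$: $2^{O(k)}\kappa\gamma^{-2}\log(1/\delta)$ for error $\gamma B_{>k}$, where $\gamma\le1$.*

Part (a) with $k=1$ improves Theorem 3.2 of Saunshi et al. Part (c) needs no bound on $f$, and it holds however large the low-degree part is compared with the residual.

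### 3.2 Filtering out low degrees

We fix the parameters
$$R=2^{24},\quad L=8k,\quad M=RL,\quad \Lambda=R^{2k},\quad \eta=\frac1{4\Lambda^3}.$$
They are chosen to keep the proofs short.

The first tool is a random sum that cancels the low-degree part of $f$ on every draw. Fix a point $y$ and an integer $0\le a\le M-k-1$. Draw $z\sim\mathcal B_p$ and independent uniform labels $\ell_1,\dots,\ell_N\in[M]$. For $J\subseteq[k+1]$ define
$$y^J_i=\begin{cases}y_i&\text{if }\ell_i\le a\text{ or }\ell_i-a\in J,\\ z_i&\text{otherwise,}\end{cases}
\qquad
\partial_af(y)=\sum_{J\subseteq[k+1]}(-1)^{k+1-|J|}f(y^J).$$
This takes $2^{k+1}$ queries. Since $y^J$ is $\frac{a+|J|}{M}$-correlated to $y$,
$$\mathbb E[\partial_af(y)\mid y]=D_af(y),\qquad D_a:=\sum_{b=0}^{k+1}(-1)^{k+1-b}\binom{k+1}{b}T_{(a+b)/M}. \tag{1}$$

**Lemma 3.3 (Cancellation).** *If $y\sim\mathcal B_p$, then $\mathbb E\,(\partial_af(y))^4\le16^{k+1}V$.*

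The second tool is a combination of noise operators that is very close to the projection onto degrees at most $k$.

**Lemma 3.4 (Filter).** *There are weights $w_0,\dots,w_L$, depending only on $k$, such that $A=\sum_iw_iT_{i/M}$ has the following properties.*

*(a) $\sum_i|w_i|\le\Lambda$.*

*(b) $A\phi_S=e_{|S|}\phi_S$, where $e_j=1$ for $j\le k$ and $|e_j|\le\eta$ for $j>k$.*

*(c) $I-A=\sum_{a=0}^{M-k-1}v_aD_a$, for coefficients depending only on $k$ with $U:=\sum_a|v_a|\le2^{O(k)}$.*

### 3.3 The residual as a sum of squares

The quantity $\langle f,(I-A)f\rangle$ is a biased approximation to the residual. Sharpening the filter reduces the bias, but it increases the weights and hence the variance. We instead keep the filter fixed and use an exact identity.

**Lemma 3.5 (Expansion).** *Let $g_t=A^t(I-A^2)f$ for $t\ge0$. Then*
$$B_{>k}=\sum_{t\ge0}(t+1)\|g_t\|_2^2,\qquad\text{and}\qquad \|g_t\|_4^4\le4\Lambda^4(\Lambda\eta)^{2t}\,V .$$

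To evaluate $g_t$, we write $g_t=A^t(I+A)(I-A)f$ and expand the first two factors as a finite sum
$$A^t(I+A)=\sum_\rho c_{t,\rho}T_\rho,\qquad W_t:=\sum_\rho|c_{t,\rho}|\le2\Lambda^{t+1}.$$
The last factor is handled by Lemma 3.4(c). Finally, set
$$m=\Lambda/\eta=4\Lambda^4,\qquad q=\frac1{2m},\qquad \pi_t=(1-q)q^t .$$

> **Algorithm 1: Unbiased residual estimation**
>
> **procedure** UnbiasedResidual$(f,k)$
> 1. Draw $t\ge0$ with probability $\pi_t$, and draw $x\sim\mathcal B_p$.
> 2. Let $\bar X$ be the average of $m^t$ independent calls to Probe$(x,t)$.
> 3. Let $\bar X'$ be the average of $m^t$ further independent calls.
> 4. Return $Z=(t+1)\bar X\bar X'/\pi_t$.
>
> **procedure** Probe$(x,t)$
> 1. Independently draw $\rho$ with probability $|c_{t,\rho}|/W_t$ and $a$ with probability $|v_a|/U$.
> 2. Draw $y$ that is $\rho$-correlated to $x$.
> 3. Return $W_tU\operatorname{sign}(c_{t,\rho}v_a)\,\partial_af(y)$, computed from fresh queries.

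*Proof sketch for Theorem 3.1.* Up to factors independent of $t$, a probe has mean $g_t(x)$ and size $\Lambda^t$, while $g_t$ has $L^4$ norm $(\Lambda\eta)^{t/2}$. Averaging $(\Lambda/\eta)^t$ probes brings the noise down to that level. The product $\bar X\bar X'$ therefore has second moment $(\Lambda\eta)^{2t}$. Cost times second moment is $(\Lambda^3\eta)^t=4^{-t}$, so a geometric choice of $t$ keeps both finite. The full proofs for this section are in Appendix A.1. ∎

## 4 Understanding the limits of residual estimation

The lower bounds in this section hold for exact queries and for adaptive randomized algorithms with a fixed budget. The first shows that Corollary 3.2(b) is tight for every fixed degree.

**Theorem 4.1 (Optimality).** *Fix $k\ge1$, $p\in(0,1)$, $\beta\in(0,1]$, $0<\epsilon\le\beta/12$ and $0<\delta\le1/10$, and let $N$ be sufficiently large. Suppose an algorithm estimates $B_{>k}$ within $\epsilon$, with probability $1-\delta$, for every $\{-1,0,1\}$-valued $f$ with $B_{>k}\le\beta$. Then it makes $\Omega(\beta\epsilon^{-2}\log(1/\delta))$ queries, with an absolute implied constant.*

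The second shows that Corollary 3.2(a) is tight in all three of its parameters, up to the constant in the exponent.

**Theorem 4.2 (Dependence on degree).** *There is $c>0$ such that for all $k\ge1$, $0<\epsilon\le c$ and $0<\delta\le1/10$, there are $p$ and $N$ with the following property. Estimating $B_{>k}$ within $\epsilon$, with probability $1-\delta$, for every $\{-1,0,1\}$-valued $f$ requires $c\,2^{ck}\epsilon^{-2}\log(1/\delta)$ queries.*

**Could a better polynomial fit have sufficed?** In each round, a *pair algorithm* chooses $\rho\in[0,1]$, possibly adaptively. It then sees the values $(f(x),f(y))$ for a fresh $x\sim\mathcal B_p$ and a $\rho$-correlated $y$. The algorithm of Saunshi et al. has this form for every degree of fit and every list of noise rates.

**Theorem 4.3 (Limits of noise stability estimates).** *For small $\epsilon$, a pair algorithm can estimate $B_{>1}$ within $\epsilon$, with probability $9/10$, for all $|f|\le1$ in $O(\epsilon^{-2}\log^4(1/\epsilon))$ rounds. For every $p$ and all sufficiently large $N$, every pair algorithm needs $\Omega(\epsilon^{-2}\log^4(1/\epsilon))$ rounds, even for $\pm1$-valued $f$.*

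This confirms the suggestion of Saunshi et al. and gives its exact limit. Algorithm 1 avoids the limit because it makes many queries around a common point. The proofs for this section are in Appendix A.2.

## 5 Conclusion

For every fixed degree, the residual of the best datamodel can be estimated at the rate that would be available if that datamodel were known. The upper bound uses only the orthogonal decomposition of $f$ and the action of resampling on it. It therefore extends to any product distribution, with the Hoeffding decomposition in place of the Fourier expansion.

Two limitations remain. The constant $C$ in our proof is very large, so the result settles the rate but does not yet give a practical replacement for noise stability fits. Also, Theorem 4.2 uses a small sampling rate $p$. We do not know whether the coefficient of $\epsilon^{-2}$ must grow with $k$ when $p$ is fixed and $\epsilon\to0$.

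## References

- R. Caflisch, W. Morokoff and A. Owen. Valuation of mortgage-backed securities using Brownian bridges to reduce effective dimension. *Journal of Computational Finance*, 1997.
- M. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.
- A. Ilyas, S. M. Park, L. Engstrom, G. Leclerc and A. Madry. Datamodels: Predicting predictions from training data. *ICML*, 2022.
- A. Karchmer, M. Pawelczyk and S. Neel. Efficiently verifiable proofs of data attribution. arXiv:2508.10866, 2025.
- W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.
- R. Liu and A. Owen. Estimating mean dimensionality of analysis of variance decompositions. *Journal of the American Statistical Association*, 2006.
- K. Matulef, R. O'Donnell, R. Rubinfeld and R. Servedio. Testing halfspaces. *SIAM Journal on Computing*, 2010.
- D. McLeish. A general method for debiasing a Monte Carlo estimator. *Monte Carlo Methods and Applications*, 2011.
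- S. Nadimpalli and S. Patel. Optimal non-adaptive tolerant junta testing via local estimators. *STOC*, 2024.
- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- A. Owen. Variance components and generalized Sobol' indices. *SIAM/ASA Journal on Uncertainty Quantification*, 2013.
- R. Paturi. On the degree of polynomials that approximate symmetric Boolean functions. *STOC*, 1992.
- C.-H. Rhee and P. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 2015.
- N. Saunshi, A. Gupta, M. Braverman and S. Arora. Understanding influence functions and datamodels via harmonic analysis. arXiv:2210.01072, 2022.
- A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 2016.

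## A Omitted proofs

### A.1 Proofs for Section 3

**Proof of Lemma 3.3.** Let $|S|\le k$. For every draw of the labels, some $b\in[k+1]$ has no $i\in S$ with $\ell_i=a+b$. Adding $b$ to $J$, or removing it, leaves $\phi_S(y^J)$ unchanged and flips the sign of the term. Hence $\partial_a\phi_S=0$, and so $\partial_af=\partial_ar$.

Each $y^J$ has law $\mathcal B_p$. Minkowski's inequality gives $\|\partial_af\|_s\le2^{k+1}\|r\|_s$ for $s=2,4$. The case $s=4$ yields the bound $16^{k+1}\|r\|_4^4$. The case $s=2$, together with $|\partial_af|\le2^{k+1}\|f\|_\infty$, yields the bound $16^{k+1}\|f\|_\infty^2B_{>k}$. ∎

**Proof of Lemma 3.4.** Consider the Lagrange polynomials for the nodes $0,1/L,\dots,1$:
$$Q_i(u)=\prod_{j\in\{0,\dots,L\}\setminus\{i\}}\frac{Lu-j}{i-j}=\sum_{s=0}^LQ_{i,s}u^s .$$
Define $w_i=\sum_{s\le k}Q_{i,s}R^s$.

*Part (a).* The sum of absolute coefficients is submultiplicative, so
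$$\sum_{i,s}|Q_{i,s}|\le\sum_{i=0}^L\frac{(2L)!/L!}{i!\,(L-i)!}=2^L\binom{2L}{L}\le8^L=R^k .$$
Hence $\sum_i|w_i|\le R^{2k}=\Lambda$.

*Part (b).* The eigenvalues of $A$ are $e_j=\sum_iw_i(i/M)^j$. For $j\le L$ interpolation is exact, that is, $\sum_i(i/L)^jQ_i(u)=u^j$. Therefore
$$e_j=\sum_{s\le k}R^{s-j}\sum_iQ_{i,s}(i/L)^j=\mathbf 1\{j\le k\}.$$
For $j>L$, the bound $i/M\le1/R$ gives $|e_j|\le\Lambda R^{-8k-1}=\Lambda^{-3}/R\le\eta$.

*Part (c).* Let $\omega(\zeta)=\zeta^M-\sum_iw_i\zeta^i$. For $0\le j\le k$ we have $(\zeta\frac{d}{d\zeta})^j\omega(1)=M^j(1-e_j)=0$. So $\omega$ has a zero of order at least $k+1$ at $1$, and
$$\omega(\zeta)=(\zeta-1)^{k+1}\sum_{a=0}^{M-k-1}v_a\zeta^a .$$
The linear map $\zeta^i\mapsto T_{i/M}$ sends $\omega$ to $I-A$ and sends $\zeta^a(\zeta-1)^{k+1}$ to $D_a$. This proves the identity.

Up to sign, the $v_a$ are the coefficients of $\omega(\zeta)\sum_{n\ge0}\binom{n+k}{k}\zeta^n$. Thus
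$$U\le(1+\Lambda)\sum_{n=0}^{M-k-1}\binom{n+k}{k}=(1+\Lambda)\binom{M}{k+1}\le2\Lambda(8eR)^{k+1}=2^{O(k)}.\qquad∎$$

**Proof of Lemma 3.5.** The operator $G_t=A^t-A^{t+2}$ vanishes on degrees at most $k$. It multiplies degree $j>k$ by $e_j^t(1-e_j^2)$. Hence
$$\sum_{t\ge0}(t+1)\|g_t\|_2^2=\sum_{j>k}B_j(1-e_j^2)^2\sum_{t\ge0}(t+1)e_j^{2t}=\sum_{j>k}B_j .$$

Also $g_t=G_tf=G_tr$, and on complex-valued functions
$$\|G_t\|_{2\to2}\le\eta^t,\qquad\|G_t\|_{\infty\to\infty}\le2\Lambda^{t+2}.$$
It follows that
$$\|g_t\|_4^4\le\|G_tf\|_\infty^2\|G_tr\|_2^2\le4\Lambda^4(\Lambda\eta)^{2t}\|f\|_\infty^2B_{>k}.$$
The Riesz–Thorin theorem gives $\|G_t\|_{4\to4}^2\le\|G_t\|_{2\to2}\|G_t\|_{\infty\to\infty}$. Applying this to $r$ gives $\|g_t\|_4^4\le4\Lambda^4(\Lambda\eta)^{2t}\|r\|_4^4$. ∎

**Proof of Theorem 3.1.** The query points do not depend on any answer. Since $qm=1/2$, the expected number of queries is
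$$\sum_t\pi_t\cdot2m^t\cdot2^{k+1}\le2^{k+3}.$$

*One probe.* Fix $t$, let $x\sim\mathcal B_p$, and let $X$ be the output of Probe$(x,t)$. By (1) and Lemma 3.4(c),
$$\mathbb E[X\mid x]=\sum_{\rho,a}c_{t,\rho}v_a\,T_\rho D_af(x)=A^t(I+A)(I-A)f(x)=g_t(x).$$
Given $\rho$ and $a$, the point $y$ and all the points $y^J$ have law $\mathcal B_p$. Lemma 3.3 bounds the exact part of the alternating sum, and Minkowski's inequality bounds the $2^{k+1}$ query errors. Together they give
$$\|X\|_4\le W_tU\,2^{k+1}(V^{1/4}+\nu^{1/4})\le2^{k+3}\Lambda^{t+1}U\,(V+\nu)^{1/4}. \tag{2}$$

*One term.* Let $s_t(x)=\mathbb E[\bar X^2\mid x]$. The probes are independent given $x$, so
$$s_t(x)\le g_t(x)^2+m^{-t}\,\mathbb E[X^2\mid x].$$
Take $L^2$ norms and apply Jensen's inequality. By Lemma 3.5, (2) and the equality $\Lambda^2/m=\Lambda\eta$,
$$\|s_t\|_2\le\|g_t\|_4^2+m^{-t}\|X\|_4^2\le\Gamma(\Lambda\eta)^t\sqrt{V+\nu},$$
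where $\Gamma=2\Lambda^2+4^{k+3}\Lambda^2U^2=2^{O(k)}$. Given $x$, the averages $\bar X$ and $\bar X'$ are independent and identically distributed. Therefore
$$\mathbb E[\bar X\bar X'\mid t]=\|g_t\|_2^2,\qquad\mathbb E[(\bar X\bar X')^2\mid t]=\|s_t\|_2^2 .$$

*The random index.* Our parameters satisfy $(\Lambda\eta)^2/q=1/2$. Hence
$$\mathbb EZ^2=\sum_t\frac{(t+1)^2\|s_t\|_2^2}{\pi_t}\le\frac{\Gamma^2(V+\nu)}{1-q}\sum_t\frac{(t+1)^2}{2^t}\le24\,\Gamma^2(V+\nu).$$
In particular $Z$ is integrable, and Lemma 3.5 gives $\mathbb EZ=\sum_t(t+1)\|g_t\|_2^2=B_{>k}$. ∎

**Proof of Corollary 3.2.** Let $b=\lceil8\ln(1/\delta)\rceil$ and $s=\lfloor n/(2^{k+6}b)\rfloor\ge1$. Form $b$ independent groups, each of which averages $s$ copies of $Z$. A group that would need more than $2^{k+6}s$ queries makes none and returns $0$. By Markov's inequality this has probability at most $1/8$.

By Chebyshev's inequality, the unrestricted average misses $B_{>k}$ by more than $\sqrt{8\,\mathbb EZ^2/s}$ with probability at most $1/8$. So each group is accurate with probability at least $3/4$. By Hoeffding's inequality, the median of the groups is accurate with probability at least $1-e^{-b/8}\ge1-\delta$.

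Parts (a), (b) and (c) follow from $V+\nu\le17$, $V\le\beta$ and $V\le\kappa B_{>k}^2$ respectively. ∎

### A.2 Proofs for Section 4

We first give a testing bound and a family of random functions with prescribed Fourier weights.

**Lemma A.1.** *Suppose an algorithm estimates $B_{>k}$ within $\epsilon$, with probability $1-\delta\ge9/10$, on some class of functions. Let $|\beta_1-\beta_0|\ge3\epsilon$. For $b=0,1$, suppose prior $b$ gives mass at least $1-\delta/4$ to functions in the class with $|B_{>k}-\beta_b|\le\epsilon/4$. Let $P_b$ be within total variation distance $\delta/4$ of the law, under prior $b$, of an observation that determines the output. Then $\mathrm{KL}(P_1\|P_0)\ge\frac15\ln(1/\delta)$.*

*Proof.* Comparing the output with $(\beta_0+\beta_1)/2$ gives a test whose two error probabilities under $P_0,P_1$ sum to at most $3\delta$. By the Bretagnolle–Huber inequality (Tsybakov, 2009, Chapter 2), this sum is at least $\frac12e^{-\mathrm{KL}(P_1\|P_0)}$. Finally, $\ln(1/(6\delta))\ge\frac15\ln(1/\delta)$ for $\delta\le1/10$. ∎

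We include the algorithm's coins in the observation and condition on them. Divergences are then bounded step by step, using the chain rule and $\mathrm{KL}\le\chi^2$.

Call a polynomial $K$ *admissible* if its coefficients are nonnegative, $K(0)=0$ and $K(1)\le1/2$. Let $u(x)$ be the unit vector in the direction $(\phi_{\{i\}}(x))_{i\le N}$. The *$K$-field* is the centered Gaussian function $G$ on $\{\pm1\}^N$ with
$$\mathbb E\,G(x)^2=1,\qquad\mathbb E\,G(x)G(y)=K(\langle u(x),u(y)\rangle)\quad(x\ne y).$$
By the Schur product theorem, this covariance matrix is $\succeq\frac12I$. Put $H_K=\frac2\pi\arcsin K$.

**Lemma A.2.** *Fix $p$ and let $N\to\infty$. All limits below are in probability.*

*(a) Let $f$ and $f'$ be the signs of an independent $K$-field and $K'$-field. For each $\rho\in[0,1)$, we have $h_f(\rho)\to H_K(\rho)$ and $\langle f,T_\rho f'\rangle\to0$.*

*(b) Suppose random functions with $|f|\le1$ satisfy $h_f(\rho)\to H(\rho)$ for each $\rho\in[0,1)$, where $H$ is analytic in the unit disc. Then each $B_j$ converges to the $j$-th Taylor coefficient of $H$.*

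*Proof.* (a) Take two independent $\rho$-correlated pairs of points. With probability tending to one, the four points are distinct. By the law of large numbers, the inner products of their vectors $u(\cdot)$ tend to $\rho$ within a pair and to $0$ across pairs.

Gaussian orthant probabilities are continuous in a nonsingular covariance matrix. Sheppard's formula says that standard normals with correlation $c$ have signs with correlation $\frac2\pi\arcsin c$. It follows that
$$\mathbb E\,h_f(\rho)\to H_K(\rho),\qquad\mathbb E\,h_f(\rho)^2\to H_K(\rho)^2,\qquad\mathbb E\langle f,T_\rho f'\rangle^2\to0 .$$

(b) Every subsequence has a further subsequence along which convergence holds almost surely at all rational $\rho\in[0,1)$. The polynomials $h_f$ are bounded by $1$ on the unit disc. Vitali's theorem then gives locally uniform convergence, and hence convergence of the coefficients. ∎

**Proof of Theorem 4.1.** Let $\theta_0=\beta/2$ and $\theta_1=\beta/2+3\epsilon\le3\beta/4$. Under prior $b$, the values $f(x)$ are independent. Each is a uniform sign with probability $\theta_b$ and is $0$ otherwise.

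Let $\mu_N=\max(p,1-p)^N$ be the largest probability of a point. Then $\|f\|_2^2$ has mean $\theta_b$ and variance at most $\mu_N$. Also
$$\mathbb E\,\widehat f_S^{\,2}=\theta_b\sum_x\mathcal B_p(x)^2\phi_S(x)^2\le\mu_N .$$
The weight at degrees at most $k$ thus has expectation at most $(N+1)^k\mu_N\to0$. So $B_{>k}\to\theta_b<\beta$ in probability.

Each new query contributes divergence at most $(\theta_1-\theta_0)^2/(\theta_0(1-\theta_0))\le36\epsilon^2/\beta$, and repeated queries contribute nothing. Lemma A.1 completes the proof. ∎

**Proof of Theorem 4.2.** For $k<8$, apply Theorem 4.1 with $\beta=1$. Now let $k\ge8$, $J=\lfloor k/8\rfloor$ and $\alpha=k-1-2J\ge k/2$.

*Step 1: two nearly equal covariances.* Paturi (1992) gives an absolute $c_0\in(0,1]$ such that any polynomial within $1/3$ of $\mathbf 1\{j\le J\}$ on $\{0,\dots,2J\}$ has degree at least $c_0J$. Put $s=\lceil c_0J\rceil$. By linear programming duality, there are $\psi_0,\dots,\psi_{2J}$ with
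$$\sum_j|\psi_j|=1,\qquad\sum_j\psi_jj^i=0\quad(0\le i<s),\qquad\sum_{j\le J}\psi_j\ge\tfrac13 .$$
Let $\Psi(t)=\sum_j\psi_jt^j$ and $\Delta(\rho)=\rho^\alpha\Psi(\rho^2)$. Write $\Delta=K_1-K_0$ by separating positive and negative coefficients. Both $K_1$ and $K_0$ are admissible, because $\sum_j\psi_j=0$.

The polynomial $\Psi$ has a zero of order at least $s$ at $1$. Taylor's theorem gives, for $t\in[0,1]$,
$$|\Psi(t)|\le\binom{2J}{s}(1-t)^s\le\Big(\frac{2e(1-t)}{c_0}\Big)^s .$$
If $1-\rho^2\le c_0/(4e)$, this gives $|\Delta(\rho)|\le2^{-s}$. Otherwise $|\Delta(\rho)|\le|\rho|^\alpha\le(1-c_0/(4e))^{k/4}$. Hence, for an absolute $c_1>0$,
$$\max_{[-1,1]}|\Delta|\le\tau:=e^{-c_1k}.$$

*Step 2: the priors.* Let $\lambda=1/10$ and $\gamma=150\epsilon\le1/4$. For a large integer $d$, put $p=\lambda/d$ and write $x=(z,y)\in\{\pm1\}^d\times\{\pm1\}^{N'}$.

Under prior $\pm$, each block $a\in[d]$ independently has type $b_a=1$ with probability $\frac12\pm\gamma$, and type $0$ otherwise. Given the types, let $G_a$ be independent $K_{b_a}$-fields on $\{\pm1\}^{N'}$. Set $f(z,y)=\operatorname{sign}G_a(y)$ if $a$ is the only coordinate of $z$ equal to $+1$. Set $f(z,y)=0$ if there is no such $a$.

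The norm $\|f\|_2$ is the same for all these functions. Fix $d$ and the types, and let $N'\to\infty$. Lemma A.2(a) gives
$$h_f(\rho)\to\lambda\,(p+(1-p)\rho)\big[(1-p)(1-p+p\rho)\big]^{d-1}\cdot\frac1d\sum_aH_{K_{b_a}}(\rho),$$
and by Lemma A.2(b) the coefficients converge too. As $d\to\infty$, the coefficients of the right side tend in probability to those of
$$\lambda e^{-2\lambda}\rho\,e^{\lambda\rho}\Big[(\tfrac12\pm\gamma)H_{K_1}(\rho)+(\tfrac12\mp\gamma)H_{K_0}(\rho)\Big].$$

Since $3\alpha>k$, the series $H_{K_1}-H_{K_0}$ agrees with $\frac2\pi\Delta$ through degree $k$. The coefficients of $\rho\Delta(\rho)$ through degree $k$ sum to $\sum_{j\le J}\psi_j\ge1/3$. Multiplying by $e^{\lambda\rho}$ changes this sum by at most $e^\lambda-1$. So the limiting values of $B_{>k}$ under the two priors differ by at least
$$\frac{4\gamma}{\pi}\lambda e^{-2\lambda}\Big(\frac13-(e^\lambda-1)\Big)\ge\frac\gamma{50}=3\epsilon .$$
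Choose $d$ and then $N'$ large enough for Lemma A.1 to apply.

*Step 3: the divergence of one step.* Let $m_0=\lceil\tau^{-1/5}\rceil$. We give the algorithm more information in two ways. A query in block $a$ returns $G_a(y)$ itself, and the type $b_a$ is revealed after the $m_0$-th query in that block. We may assume that no query is repeated. Queries outside the blocks, or in blocks of known type, contribute no divergence.

The likelihood of a history factors over blocks. Consider a block of unknown type, and let $\theta_\pm$ be the posterior probability of type $1$ under prior $\pm$. The ratio of the two posterior odds is $((1+2\gamma)/(1-2\gamma))^2\le1+32\gamma$. Hence
$$0\le\theta_+-\theta_-\le32\gamma\,\theta_-(1-\theta_-).$$
The next observation from this block has density $\theta_\pm q_1+(1-\theta_\pm)q_0$, where $q_b$ is its conditional density for type $b$. This step contributes divergence at most
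$$(\theta_+-\theta_-)^2\int\frac{(q_1-q_0)^2}{\theta_-q_1+(1-\theta_-)q_0}\le\frac{(\theta_+-\theta_-)^2}{\theta_-(1-\theta_-)}\int|q_1-q_0|=O(\gamma^2)\,\mathrm{TV}(q_1,q_0). \tag{3}$$

*Step 4: the total divergence.* With $n$ queries, at most $n/m_0$ types are revealed. By (3), these steps contribute $O(\gamma^2n/m_0)$.

Now consider a query in a block of unknown type. Let $\mathbf g$ be the vector of earlier answers in that block, of which there are fewer than $m_0$. For type $b$, let $\Sigma_b$ be the covariance matrix of the field at those earlier points, and let $\sigma_b$ be the vector of covariances with the new point. Then $q_b$ is normal with mean $\sigma_b^\top\Sigma_b^{-1}\mathbf g$ and variance $1-\sigma_b^\top\Sigma_b^{-1}\sigma_b\in[\frac12,1]$. In Euclidean and operator norms,
$$\|\sigma_b\|\le\sqrt{m_0},\quad\|\sigma_1-\sigma_0\|\le\tau\sqrt{m_0},\quad\|\Sigma_b^{-1}\|\le2,\quad\|\Sigma_1^{-1}-\Sigma_0^{-1}\|\le4m_0\tau .$$
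So the means differ by $O(m_0^2\tau\|\mathbf g\|)$ and the variances differ by $O(m_0^2\tau)$. Therefore $\mathrm{TV}(q_1,q_0)=O(m_0^2\tau(1+\|\mathbf g\|^2))$.

For the true type $b$, we have $\|\mathbf g\|^2\le m_0\,\mathbf g^\top\Sigma_b^{-1}\mathbf g$. This quadratic form is the sum of the squared standardized prediction errors of the earlier answers in the block. Given all types and the past, each such error is standard normal, and it is counted in at most $m_0$ later steps. The expected sum of $\|\mathbf g\|^2$ over all the steps considered is thus at most $m_0^2n$.

The total divergence is
$$O\big(\gamma^2n\,(1/m_0+m_0^4\tau)\big)=O\big(\epsilon^2n\,e^{-c_1k/5}\big),$$
and Lemma A.1 gives the claim. ∎

**Proof of Theorem 4.3.** Let $\mathcal T_d$ be the Chebyshev polynomial of degree $d$.

*Upper bound.* Let $0=\rho_0<\dots<\rho_d=1/2$ be the points where $|\mathcal T_d(1-4\rho)|=1$. Let $\lambda_i$ be the derivative at $0$ of the $i$-th Lagrange polynomial for these nodes. The $\lambda_i$ alternate in sign, as do the values $\mathcal T_d(1-4\rho_i)$. Hence $\sum_i|\lambda_i|=4\mathcal T_d'(1)=4d^2$.

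The rule $\sum_i\lambda_iP(\rho_i)=P'(0)$ is exact for polynomials of degree at most $d$. So
$$\Big|\sum_i\lambda_ih_f(\rho_i)-B_1\Big|\le4d^22^{-d}\le\epsilon/4$$
for a suitable $d=O(\log(1/\epsilon))$. Choosing $i$ with probability proportional to $|\lambda_i|$ gives a one-round unbiased estimate of this sum, bounded by $4d^2$. Averaging $O(d^4/\epsilon^2)$ rounds makes the sampling error at most $\epsilon/4$ with probability $29/30$. Another $O(1/\epsilon^2)$ rounds do the same for each of $h_f(0)$ and $h_f(1)$. We then use $B_{>1}=h_f(1)-h_f(0)-B_1$.

*Lower bound.* Let $d=\lfloor\frac14\ln(1/\epsilon)\rfloor$ and
$$\Delta(\rho)=3\epsilon d^{-2}\big(1-\mathcal T_d(1-2\rho)\big).$$
Then $\Delta(0)=0$, $\Delta'(0)=6\epsilon$, and $|\Delta|\le6\epsilon/d^2$ on $[0,1]$. The coefficients of $\mathcal T_d(1-2\rho)$ alternate in sign. So the absolute coefficients of $\Delta$ sum to at most $3\epsilon\,\mathcal T_d(3)\le3\epsilon6^d$, which is at most $1/2$ for small $\epsilon$.

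Separating signs gives $\Delta=K_1-K_0$ with both parts admissible. Under prior $b$, let $f$ be the sign of a $K_b$-field. By Lemma A.2, $B_{>1}\to1-\frac2\pi K_b'(0)$. The two limits differ by $12\epsilon/\pi>3\epsilon$.

Fix the number of rounds $n$, and consider the following ideal experiment with fresh randomness in each round. At rate $\rho$, with the probability that a $\rho$-correlated pair coincides, it returns two equal uniform signs. Otherwise it returns uniform signs with correlation $H_{K_b}(\rho)$.

For a fixed list of $n$ rates, the real and ideal laws are $o(1)$ apart as $N\to\infty$, uniformly over the list. Indeed, Chebyshev's inequality makes the convergence of inner products in Lemma A.2 uniform in the rates. After merging coinciding points, the covariance matrix of the field values is $\succeq\frac12I$ and, with probability $1-o(1)$, within $o(1)$ of the ideal block-diagonal matrix. The same conclusion holds for adaptive rates, since each of the $4^n$ answer sequences determines its list of rates.

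On $[0,1]$ we have $0\le H_{K_b}\le1/3$ and $|H_{K_1}-H_{K_0}|\le|\Delta|$. By convexity of the divergence, an ideal round contributes at most
$$\frac{(H_{K_1}(\rho)-H_{K_0}(\rho))^2}{1-H_{K_0}(\rho)^2}=O(\epsilon^2/d^4).$$
Lemma A.1 now gives $n=\Omega(d^4/\epsilon^2)$. ∎
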